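# Attaining the Optimal Gaussian Diffusion Acceleration by Local Drifts

Claude

*Autonomous unpublished manuscript*

**Abstract** A skew-symmetric perturbation of the drift can raise the convergence rate of a Gaussian diffusion from the smallest eigenvalue of the precision matrix to the mean eigenvalue. The known general constructions produce dense matrices, even when the target is a Markov random field. We prove that local perturbations suffice on lattice boxes, planar graphs and a wider class of graphs. If no coordinate is independent of all the others, the optimal rate is attained exactly by a perturbation of range $O(1/\sigma)$, where $\sigma$ is the relative mean deviation of the eigenvalues. This bound involves neither the number of sites nor the condition number $\kappa$. For every field on these graphs, restricting the range to $R$ costs at most a fraction $O(R^{-2})$ of the optimal rate. Neither order can be improved uniformly in the number of sites. These results place no bound on the norm of the perturbation. For fields with constant diagonal on lattice cubes, a second, explicit construction reaches a fraction $1-\varepsilon$ of the optimum with range $O(\log\kappa)$ and norm $O(\kappa^2)$, uniformly in the volume.

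**Keywords** Diffusion acceleration · Gaussian Markov random field · Ornstein–Uhlenbeck process · Structured inverse eigenvalue problem · Domain decomposition

## 1 Introduction

### 1.1 Motivation

Many high-dimensional Gaussian distributions in image analysis, spatial statistics and statistical physics are Markov random fields [20]. Their coordinates sit on the vertices of a graph, and the precision matrix couples only neighbors. Diffusions suit such targets because the drift at a site can be evaluated from nearby values. Their weakness is slow convergence when the precision matrix is ill-conditioned.

A non-reversible drift improves the convergence, and the best possible rate is known. However, a dense perturbation makes every site interact with every other. We ask whether this loss of locality is necessary. There is reason to suspect that it is, because slow modes can extend over the whole graph, and an optimal perturbation must give all modes exactly the same decay rate.

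### 1.2 The optimal rate and earlier work

Let $A\in\mathbb R^{n\times n}$ be symmetric positive definite, with condition number $\kappa$. For every real skew-symmetric $S$, the diffusion
$$dX(t)=-(I+S)AX(t)\,dt+\sqrt2\,dW(t) \tag{1}$$
has equilibrium $\pi=N(0,A^{-1})$. By [18], its spectral gap is
$$\rho(S)=\min\{\Re\lambda:\lambda\text{ is an eigenvalue of }(I+S)A\}.$$
By [3], the norm of its semigroup on the mean-zero functions in $L^2(\pi)$ is
$$\|P_t\|=\big\|\exp\big(-t(A+A^{1/2}SA^{1/2})\big)\big\|. \tag{2}$$
Since $\operatorname{tr}(SA)=0$, we have
$$\rho(S)\le\mu:=\operatorname{tr}(A)/n,$$
with equality exactly when all eigenvalues have real part $\mu$.

Hwang, Hwang-Ma and Sheu [14] showed that $\sup_S\rho(S)=\mu$. Lelièvre, Nier and Pavliotis [16] constructed a maximizer. Wu, Hwang and Chu [22], whose paper is our starting point, gave a divide-and-conquer construction of a maximizer. They also found skew-circulant matrices that are asymptotically optimal once $A$ has been diagonalized.

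Later work allows the diffusion matrix to vary and controls the prefactor [4,13], uses Stratonovich perturbations [17], or accounts for discretization error [24]. The same matrix problem appears in control theory as stabilization by rotation [8,9]. These constructions do not constrain the support of $S$ by a graph.

Overrelaxation [2,23] accelerates certain lattice problems by local moves, and multigrid Monte Carlo [12] uses moves on all length scales. To our knowledge, no earlier result reaches the rate $\mu$ for general Markov fields with a perturbation of bounded range.

### 1.3 Preliminaries for Markov fields

Let $G$ be a connected graph on $\{1,\dots,n\}$. All distances and diameters are measured in $G$. A matrix has *range* $R$ if its $(i,j)$ entry vanishes whenever $\operatorname{dist}(i,j)>R$. Throughout, $A$ has range 1. Define
$$\rho_R=\sup\{\rho(S):S^\top=-S,\ S\text{ has range }R\},\qquad \sigma=\frac{\operatorname{tr}|A-\mu I|}{\operatorname{tr}A}\in[0,2).$$
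Since $\|A-\mu I\|\le\|A\|$,
$$\sigma\ge\frac{\sum_{i\ne j}A_{ij}^2}{\|A\|\operatorname{tr}A}. \tag{3}$$
Thus, for bounded degrees and bounded entries, $\sigma$ is small only if the couplings are weak on average.

Adapting the terminology of [10], we call $G$ *$\beta$-fragile*, where $\beta\ge1$, if for every integer $\ell\ge1$ there is a random vertex set $\Gamma$ such that

- each vertex belongs to $\Gamma$ with probability at most $\beta/\ell$;
- every component of $G-\Gamma$ has diameter at most $\ell$.

A box in $\mathbb Z^d$, with $i$ and $j$ adjacent when $|i-j|_\infty\le r$, is $d$-fragile. Indeed, choose $s$ uniformly modulo $\ell$ and remove the sites with $\lfloor i_k/r\rfloor\equiv s$ for some $k$.

Planar graphs, and more generally graphs excluding a fixed minor, are $\beta$-fragile with $\beta$ depending only on the minor. By the padded decomposition theorem [1,15], they have random partitions into sets of diameter at most $\ell$ in which any given vertex is separated from some neighbor with probability $O(1/\ell)$. Take $\Gamma$ to be the set of such vertices.

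Both of our constructions use the following coordinates. Partition the vertices into a separator $\Gamma$ and *blocks* $B_1,\dots,B_q$, with no edge between different blocks. Put $B=\bigcup B_j$. The principal submatrix $A_B$ is block diagonal. Define
$$\Lambda=A_\Gamma-A_{\Gamma B}A_B^{-1}A_{B\Gamma},\qquad H=\begin{bmatrix}I\\-A_B^{-1}A_{B\Gamma}\end{bmatrix},\qquad F=\begin{bmatrix}\Lambda^{1/2}&A_{\Gamma B}A_B^{-1/2}\\0&A_B^{1/2}\end{bmatrix},$$
and let $M=F^\top F$. Write $\mathbb R^n=X\oplus Y_1\oplus\dots\oplus Y_q$, with $X=\mathbb R^\Gamma$ and $Y_j=\mathbb R^{B_j}$. The *footprint* of a vector $z$ is the support of $F^{-\top}z$.

**Lemma 1**

1. *$M$ has the same eigenvalues as $A$. With $K=F^\top SF$, the matrix $M+K$ is similar to $(I+S)A$ and orthogonally similar to $A+A^{1/2}SA^{1/2}$.*
2. *The compression of $M$ to $X$ is $\Lambda\preceq A_\Gamma$, and $M\succeq0\oplus A_B$.*
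3. *Vectors in $Y_j$ have footprint in $B_j$. The vectors $x_i=\Lambda^{1/2}e_i$, $i\in\Gamma$, form a basis of $X$. The footprint of $x_i$ lies in the union of $\{i\}$ and the blocks adjacent to $i$.*

*Proof* Multiplication gives $FF^\top=A$, so $A^{-1/2}F$ is orthogonal and $F^\top(I+S)AF^{-\top}=M+K$. The second assertion follows from $\langle Mz,z\rangle=|Fz|^2$. The third follows from
$$F^{-\top}(\xi,y)=H\Lambda^{-1/2}\xi+(0,A_B^{-1/2}y).\qquad\square$$

Write $z\wedge z'=zz'^\top-z'z^\top$. If the union of the footprints of $z$ and $z'$ has diameter at most $R$, then $K=z\wedge z'$ corresponds to an $S$ of range $R$.

### 1.4 Outline of the paper

We study local versions of the two problems in [22].

**Problem 1.** Construct, from local information, a short-range perturbation of controlled norm whose large multiples are nearly optimal.

**Problem 2.** Determine the range needed to attain $\rho(S)=\mu$ exactly, and the rate that is lost when less range is available.

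Section 2 solves Problem 1 for fields with constant diagonal on lattice cubes. The range is $O(\log\kappa)$, although correlations can extend over distances of order $\sqrt\kappa$.

Section 3 treats Problem 2 and contains the main result, Theorem 2. On a $\beta$-fragile graph, range $O(\beta/\sigma)$ attains the optimum, provided every row of $A$ has a nonzero off-diagonal entry. Without that proviso, $\rho_R\ge(1-O(\beta^2/R^2))\mu$ for all $R$. The diagonal and the condition number are arbitrary, but $\|S\|$ is not controlled. Theorem 3 shows that the orders $1/\sigma$ and $R^{-2}$ are sharp already on paths.

## 2 Asymptotic Approach by Local Drifts

In this section $A$ has constant diagonal. Rescaling, we take the diagonal to be 1, so that $\mu=1$.

### 2.1 A special case

**Example 1.** Suppose that $G$ is bipartite, and take
$$A=\begin{bmatrix}I&T\\T^\top&I\end{bmatrix},\qquad S=\alpha\begin{bmatrix}0&T\\-T^\top&0\end{bmatrix}.$$
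Each nonzero singular value $s$ of $T$ gives a $2\times2$ block of $(I+S)A$ with trace 2 and determinant $(1+\alpha^2s^2)(1-s^2)$. The other eigenvalues equal 1. Hence $\rho(S)=1$ whenever $\alpha^2\ge1/(1-\|T\|^2)$. This is a continuous-time form of Young's optimal overrelaxation [23].

Here each slow mode has a fast partner supplied by symmetry. In general there is no such symmetry, and we shall find the partners inside the blocks.

### 2.2 Two universal matrices

The first matrix comes from [22, Lemma 1]. Let $K_0$ be the $b\times b$ skew-symmetric matrix whose entries above the diagonal all equal 1. Its eigenvalues are $\mathrm i\cot(\pi(2k+1)/2b)$, $0\le k<b$, so they are at least $\pi/b$ apart. Every entry of every unit eigenvector has modulus $b^{-1/2}$.

The second matrix spreads one coordinate over many eigenvectors, for every coupling strength in a wide interval. Its geometric frequency grid is borrowed from Wilson's logarithmic discretization [21].

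**Lemma 2** *Let $0<\eta\le1/4$ and $k\ge1$. There are an integer $D\le C_\eta\log(2k)$, a skew-symmetric $\Omega\in\mathbb R^{D\times D}$ and a vector $g\in\mathbb R^D$, with $\|\Omega\|+|g|^2\le C_\eta k$, such that the following holds for all $\lambda\in[1,k]$. The eigenvalues of*
$$K(\lambda)=\begin{bmatrix}0&\sqrt\lambda\,g^\top\\-\sqrt\lambda\,g&\Omega\end{bmatrix}$$
*are at least $\eta^2/(35D)$ apart, and the first coordinate of each unit eigenvector has squared modulus at most $\eta$.*

*Proof* Let $h=\eta^2/7$. For $j\ge0$, put
$$\omega_{\pm j}=\pm\big((1+h)^j-1\big),\qquad w_{\pm j}=h(1+\omega_j)=\omega_{j+1}-\omega_j.$$
Let $J$ be the first index with $\omega_J\ge6k/\eta$, and let $D=2J+1$. Using a $1\times1$ zero block and $J$ blocks of size $2\times2$, choose $\Omega$ with eigenvalues $\mathrm i\omega_j$, $|j|\le J$. Choose a real $g$ whose components along the corresponding unit eigenvectors have squared moduli $w_j$. Telescoping gives
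$$\sum_{|\omega_j|\le z}w_j\le6z\qquad(z\ge1). \tag{4}$$
The bounds on $D$, $\Omega$ and $g$ follow.

The eigenvalues of $K(\lambda)$ are $\mathrm iz$, where $z$ runs over the $D+1$ real roots of
$$z=\lambda\sum_j\frac{w_j}{z-\omega_j}. \tag{5}$$
Consecutive roots are separated by a pole. The squared modulus in question is $1/(1+\Phi)$, where $\Phi=\lambda\sum_jw_j/(z-\omega_j)^2$. By symmetry, assume $z>0$.

If $z<6\lambda/\eta$, then $\omega_j<z<\omega_{j+1}$ for some $0\le j<J$. Therefore
$$\Phi\ge\frac\lambda{w_j}\ge\frac{\lambda}{h(1+z)}\ge\frac1\eta.$$
If $z\ge6\lambda/\eta$, each pair $\pm j$ with $\omega_j>z$ contributes negatively to (5). Dropping these pairs and using (4) with the Cauchy–Schwarz inequality gives $z^2\le6\lambda z\Phi$. Again $\Phi\ge1/\eta$.

Finally, let $\omega_j$ be the pole nearest to a root $z$, and suppose that $s=|z-\omega_j|\le1$. For $i\ne j$ we have $|z-\omega_i|\ge|\omega_i-\omega_j|/2\ge w_i/4$. By (5),
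$$w_j/s\le|z|+4D\le5D(1+|\omega_j|).$$
Hence every root is at least $h/(5D)$ from every pole, which proves the separation. $\square$

We also need a quantitative averaging statement. Its proof is the usual modification of the Euclidean norm, as in [4,16].

**Lemma 3** *Suppose that $0\preceq M_0\preceq M\preceq\Delta I$, with $\Delta\ge1$, and that $K$ is skew-symmetric. Suppose that $\mathbb R^n$ is an orthogonal sum of subspaces of dimension at most $b$, each invariant under $M_0$ and $K$. On each subspace, assume that the eigenvalues of $K$ are at least $\gamma$ apart and that its unit eigenvectors satisfy $\langle M_0w,w\rangle\ge r_0$. If $0<\eta<\min(1,r_0)$ and $\alpha\ge2b\Delta^2/(\gamma\eta)$, then*
$$\|e^{-t(M+\alpha K)}\|\le\sqrt{\frac{1+\eta}{1-\eta}}\,\exp\Big(-\frac{r_0-\eta}{1+\eta}\,t\Big)\qquad(t\ge0).$$

*Proof* On each complexified subspace, use an orthonormal eigenbasis of $K$, with eigenvalues $\mathrm i\nu_k$. Define a Hermitian matrix $Q$ by $Q_{kk}=0$ and $\mathrm i(\nu_l-\nu_k)Q_{kl}=-2(M_0)_{kl}$ for $k\ne l$. Then
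$$\|Q\|\le2b\Delta/\gamma,\qquad 2M_0+QK-KQ\succeq2r_0I.$$
The form $V(z)=\langle(I+Q/\alpha)z,z\rangle$ lies between $(1-\eta)|z|^2$ and $(1+\eta)|z|^2$. Along $\dot z=-(M+\alpha K)z$,
$$\dot V=-\big\langle\big(2M+QK-KQ+(QM+MQ)/\alpha\big)z,z\big\rangle\le-2(r_0-\eta)|z|^2.$$
Integration gives the claim. $\square$

### 2.3 The explicit construction

**Theorem 1** *Fix integers $d,r\ge1$ and $\varepsilon\in(0,1)$. There is a constant $C=C(d,r,\varepsilon)$ with the following property. Let $A$ be a positive-definite matrix indexed by $\{1,\dots,L\}^d$, with unit diagonal and with $A_{ij}=0$ for $|i-j|_\infty>r$. Then there is a skew-symmetric $S$ of range $C\log(2\kappa)$, with $\|S\|\le C\kappa^2$, such that the diffusion perturbed by $\alpha S$ satisfies*
$$\|P_t\|\le(1+\varepsilon)e^{-(1-\varepsilon)t}\qquad\text{for all }t\ge0,\ \alpha\ge1.$$

*Proof* Put $\eta=\varepsilon/4$ and $\Delta=(2r+1)^d$. The spectrum of $A$ lies in $[1/\kappa,\Delta]$. The same holds for any Schur complement $\Lambda$, because $\Lambda^{-1}$ is a principal submatrix of $A^{-1}$. Apply Lemma 2 with $k=\kappa\Delta$, and let $\ell=\lceil2drD\Delta/\eta\rceil$.

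If $L<2\ell$, use one block and an empty separator. Otherwise cut $\{1,\dots,L\}$ into intervals of lengths between $\ell$ and $2\ell$. Their products are the *cells*. Let $\Gamma$ consist of the sites having some coordinate among the last $r$ of its interval. The rest of each cell is a block $B_j$, and that cell contains at most $2dr|B_j|/\ell\le\eta|B_j|/(D\Delta)$ separator sites.

The matrix $A_{B_j}$ has trace $|B_j|$ and norm at most $\Delta$. Thus at least $\eta|B_j|/\Delta$ of its eigenvalues are at least $1-\eta$. From an orthonormal eigenbasis, give each separator site $i$ of the cell its own $D$ such eigenvectors $y_{i1},\dots,y_{iD}\in Y_j$. The assigned eigenvalues sum to at most $\eta|B_j|$, so the unassigned ones have mean at least $1-\eta$.

Let $M_0$ be zero on $X$, equal to $(1-\eta)I$ on the assigned vectors, and equal to $A_B$ on the unassigned vectors. Lemma 1 gives $M_0\preceq M$.

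Let $g_i$ and $\Omega_i$ be the copies of $g$ and $\Omega$ in the basis $y_{i1},\dots,y_{iD}$. Let $K_0^{(j)}$ be $K_0$ in the unassigned eigenbasis of $A_{B_j}$. Define
$$K=\sum_{i\in\Gamma}\big(\sqrt\kappa\,x_i\wedge g_i+\Omega_i\big)+\sum_jK_0^{(j)}. \tag{6}$$
By Lemma 1, $F^{-\top}KF^{-1}$ has range $5\ell$.

Let $\xi$ run over an orthonormal eigenbasis of $\Lambda$, with $\kappa\Lambda\xi=\lambda\xi$. Then $\lambda\in[1,k]$. The orthonormal vectors
$$\xi,\quad\sum_i\xi_iy_{i1},\quad\dots,\quad\sum_i\xi_iy_{iD}$$
span a subspace invariant under $M_0$ and $K$, on which $K$ equals $K(\lambda)$. Its unit eigenvectors satisfy $\langle M_0w,w\rangle\ge(1-\eta)^2$. On the unassigned part of $Y_j$, the same quantity is the mean of the unassigned eigenvalues.

Lemma 3 therefore applies with $r_0=(1-\eta)^2$, and its threshold $\alpha_0$ for $\alpha$ is bounded by a polynomial in $\log(2\kappa)$. Set $S=\alpha_0F^{-\top}KF^{-1}$. The resulting rate is at least $1-4\eta$ and the prefactor is at most $1+2\eta$. By (2), this proves the decay estimate.

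Since $H^\top AH=\Lambda$, we have $\|H\|^2\le\kappa$. Also, $A_B^{-1/2}$ has norm at most 2 on the assigned vectors, and the $g_i$ are orthogonal. The three types of terms in (6) thus contribute at most $4\kappa|g|$, $4\|\Omega\|$ and $\kappa(2\ell)^d$ to $\|F^{-\top}KF^{-1}\|$. Each is $O(\kappa^{3/2})$, so $\|S\|\le C\kappa^2$. $\square$

The nonlocal matrix $\Lambda^{1/2}$ is never computed, because $F^{-\top}x_i=He_i$. Given $\kappa$, or an upper bound used in its place, one only diagonalizes blocks of side $O(\log(2\kappa))$.

## 3 Local Attainability of the Optimum

We now allow an arbitrary diagonal, remove the dependence on $\kappa$, and attain the optimum exactly.

**Theorem 2** *There is an absolute constant $C$ such that the following holds for every connected $\beta$-fragile graph and every positive-definite $A$ of range 1 on it.*

1. *If $\sigma>0$ and $R\ge C\beta/\sigma$, then $\rho_R=\mu$. If, in addition, every row of $A$ has a nonzero off-diagonal entry, there is a skew-symmetric $S$ of range $R$ such that every eigenvalue of $(I+S)A$ has real part exactly $\mu$.*
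2. *For every $R\ge1$,*
$$\rho_R\ge\big(1-(C\beta/R)^2\big)\mu.$$

The proof gives $C=14400$, which we have not tried to optimize. We shall decompose $\mathbb R^n$ into orthogonal planes on which $M$ has trace $2\mu$, as in [14,22]. The planes themselves need not be local. It is enough that each be local modulo the preceding ones.

### 3.1 Two tools

Write $\operatorname{tr}_WM$ for the trace of the compression of $M$ to a subspace $W$, and let $m=\lfloor n/2\rfloor$.

**Lemma 4** *Let $z_1,\dots,z_{2m}$ be linearly independent, let $E_k=\operatorname{span}(z_1,\dots,z_{2k})$, and put*
$$K_\tau=\sum_{k=1}^m\tau^{m+1-k}\,z_{2k-1}\wedge z_{2k}.$$
*For large $\tau$, the matrix $M+K_\tau$ has $m$ simple eigenvalues $\lambda_1,\dots,\lambda_m$ in the upper half-plane, depending continuously on the vectors, and*
$$\lim_{\tau\to\infty}\Re\lambda_k=\tfrac12\operatorname{tr}_{E_k\ominus E_{k-1}}M.$$
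*If $n$ is odd, the remaining real eigenvalue tends to $\operatorname{tr}_{E_m^\perp}M$. These statements hold uniformly on compact sets of independent systems.*

*Proof* Write $K_\tau=\sum_k\nu_k\,p_k\wedge q_k$, with orthonormal $p_1,q_1,\dots,p_m,q_m$ and $\nu_1\ge\dots\ge\nu_m>0$. Regard $K_\tau$ as a bivector. Its $k$th exterior power, divided by $k!$, equals
$$\tau^{m+(m-1)+\dots+(m+1-k)}\big(z_1\wedge\dots\wedge z_{2k}+O(1/\tau)\big)=\sum_{|J|=k}\Big(\prod_{j\in J}\nu_j\Big)\bigwedge_{j\in J}(p_j\wedge q_j).$$
The terms on the right are orthogonal, and the largest coefficient is $\nu_1\cdots\nu_k$. Comparing norms for successive $k$ gives $\nu_k\asymp\tau^{m+1-k}$. The term $J=\{1,\dots,k\}$ then dominates, so $\operatorname{span}(p_1,q_1,\dots,p_k,q_k)\to E_k$. Consequently $\operatorname{span}(p_k,q_k)\to E_k\ominus E_{k-1}$.

The eigenvalues of the normal matrix $K_\tau$ are separated by at least a constant times $\tau$. By first-order perturbation theory, $M+K_\tau$ has exactly one eigenvalue within $\|M\|$ of $\mathrm i\nu_k$, and it equals
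$$\mathrm i\nu_k+\tfrac12\big(\langle Mp_k,p_k\rangle+\langle Mq_k,q_k\rangle\big)+O(1/\tau).$$
Being simple, it depends continuously on the data. For odd $n$, the trace determines the last eigenvalue. All estimates are uniform on compact sets. $\square$

Define the *excess* of a subspace by
$$e(W)=\operatorname{tr}_WM-\mu\dim W.$$
It is additive over orthogonal sums, and $e(\mathbb R^n)=0$. The excess of a unit vector means that of its span, and is at least $-\mu$. The next lemma is a version for planes of the rotation step in [5,6,16].

**Lemma 5** *Let $P$ be a plane and let $P'\perp P$ be a plane or a line, with $e(P)e(P')<0$. If $P'$ is a line, assume that $|e(P)|\le|e(P')|$. Then $P\oplus P'$ contains a plane $Z$ such that*
$$e(Z)=0,\qquad Z+P=Z+P'=P\oplus P'.$$
*Moreover, there is a continuous curve of planes $Z(s)\subset P\oplus P'$, with $Z(0)=Z$, such that $e(Z(s))$ has the sign of $s$ for small $s$.*

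*Proof* For two planes, choose orthonormal bases and consider the span of $\cos\theta\,p_i+\sin\theta\,p_i'$, $i=1,2$. For a line with unit vector $p'$, choose an orthonormal basis $p_1,p_2$ of $P$ with equal excesses, and consider the span of $p_1$ and $\cos\theta\,p_2+\sin\theta\,p'$.

In both cases the excess is analytic in $\theta$ and has opposite signs at $0$ and $\pi/2$. It therefore changes sign at an isolated zero in $(0,\pi/2)$. There the sine and cosine are nonzero, which gives the spanning identities. $\square$

### 3.2 Dividing the space

We may assume that $\sigma>0$, since otherwise $S=0$ is optimal. We may assume that $R\ge7200\beta$, since otherwise the first assertion of Theorem 2 is vacuous and the second is trivial. By the existence of unrestricted maximizers [16,22], we may also assume that $G$ has diameter greater than $R$. Set
$$\ell=\lfloor R/36\rfloor,\qquad \varepsilon=\frac\beta\ell\le\frac{72\beta}R\le\frac1{100},\qquad N=\operatorname{tr}(A-\mu I)_+=\frac{\sigma n\mu}2.$$
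Note that $1/\ell\le\varepsilon$, and that $R\ge C\beta/\sigma$ implies $\sigma\ge200\varepsilon$.

**Lemma 6** *There are a separator $\Gamma$, blocks $B_j$ and centers $c_j$ with the following properties. Every vertex is within $5\ell$ of a center. The block $B_j$ contains the ball of radius $\ell$ about $c_j$ and lies in the ball of radius $6\ell$. Finally,*
$$|\Gamma|\le2\varepsilon n,\qquad\operatorname{tr}(A_\Gamma-\mu I)_+\le2\varepsilon N. \tag{7}$$

*Proof* By averaging, some realization $\Gamma_0$ of the random separator satisfies
$$\frac{|\Gamma_0|}n+\frac1N\sum_{i\in\Gamma_0}\big((A-\mu I)_+\big)_{ii}\le2\varepsilon.$$
Every subset of $\Gamma_0$ then satisfies (7). Choose a maximal set of centers at mutual distances greater than $5\ell$. Obtain $\Gamma$ by deleting from $\Gamma_0$ the balls of radius $\ell$ about the centers.

A component of $G-\Gamma_0$ cannot meet or adjoin two of these balls. Hence the component of $G-\Gamma$ containing $c_j$ lies within $2\ell+1$ of $c_j$. Assign it to $B_j$. Every other component has diameter at most $\ell$, so it lies within $6\ell$ of some center. Assign it to that center's block. $\square$

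Each block has at least $\ell$ vertices, so $q\le\varepsilon n$. Call two centers *neighbors* if their distance is at most $11\ell$. This makes the centers a connected graph.

Let $V_j$ be the space of vectors with footprint within $18\ell$ of $c_j$. By Lemma 1, it contains $Y_j$, every $Y_{j'}$ with $c_{j'}$ a neighbor of $c_j$, and every $x_i$ with $\operatorname{dist}(i,c_j)\le5\ell$. The wedge of two vectors of $V_j$ gives a perturbation of range $36\ell\le R$.

We now split $\mathbb R^n$ into orthogonal *pieces*. In each $Y_j$, take an orthonormal eigenbasis of the compression of $M$, in increasing order of eigenvalues.

**Backbone planes.** The first four vectors form two planes, $\Pi_j^+$ and $\Pi_j^-$.

**Reserve planes.** Set aside the next one to six vectors as *remainders*, so that the number left is divisible by six. Group those left into consecutive sextuples. Split the span of each sextuple into three orthogonal planes of equal excess, which is possible by [22, Theorem 4]. Replace the sextuple by orthonormal bases of these planes.

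**Queue planes.** Attach each remainder to its own center, and each $x_i$ to a center within $5\ell$ of $i$. Process a rooted spanning tree of the centers from the leaves upward. At each center, pair the vectors present. If their number is odd, first pass one of that center's own remainders to its parent. Each pair lies in some $V_j$. When $n$ is odd, one remainder is left at the root, and it spans the *spare line*. List the pairs in any order and apply Gram–Schmidt to obtain planes $Q_1,Q_2,\dots$. This leaves the remainders unchanged and orthonormalizes the $x_i$ within $X$.

Call the basis vectors of the backbone planes, queue planes and spare line *special*. For a family of orthogonal subspaces, its *positive mass* is the sum of its positive excesses. Its *negative mass* is the absolute value of the sum of its negative excesses. Put $\delta=12\varepsilon n\mu$.

**Lemma 7** *There are at most $12\varepsilon n$ special vectors. Their positive mass is at most $12\varepsilon N\le\delta$, and their negative mass is at most $\delta$. The positive and negative masses $p_+$ and $p_-$ of the reserve planes satisfy*
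$$p_+\ge N-2\delta,\qquad|p_+-p_-|\le\delta.$$

*Proof* There are at most $10q+|\Gamma|\le12\varepsilon n$ special vectors, and each has excess at least $-\mu$.

Every orthonormal family has positive mass at most $N$. The special vectors in $Y_j$ are among the lowest ten of at least $\ell$ eigenvectors. Over all blocks, their positive mass is thus at most $10\varepsilon N$. By Lemma 1 and (7), those in $X$ have positive mass at most $\operatorname{tr}(\Lambda-\mu I)_+\le2\varepsilon N$.

Cauchy interlacing gives $\operatorname{tr}(\mu I-A_B)_+\ge N-|\Gamma|\mu$. Also,
$$\operatorname{tr}(A_B-\mu I)=-\operatorname{tr}(A_\Gamma-\mu I)\ge-2\varepsilon N.$$
Since $M\succeq0\oplus A_B$, the eigenvectors in the $Y_j$ have total positive mass at least $\operatorname{tr}(A_B-\mu I)_+\ge N-4\varepsilon n\mu$.

Removing the special vectors costs at most $10\varepsilon n\mu$. Each block has at most one sextuple containing both signs, and grouping it costs at most $5\mu$. Hence $p_+\ge N-19\varepsilon n\mu\ge N-2\delta$. The last inequality of the lemma holds because the total excess is zero. $\square$

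For the rest of this subsection and the next, assume that $\sigma\ge200\varepsilon$ and that every row of $A$ has a nonzero off-diagonal entry. Then $N>8\delta$, so $p_+>6\delta$ and $p_->5\delta$.

Form two *teams*. Team $\pm$ receives the planes $\Pi_j^\pm$ and one reserve plane from each sextuple. The third plane goes to team $+$ if its excess is positive, and to team $-$ otherwise. We arrange three properties.

**(a)** For each team, both masses of its reserve exceed the absolute value of the total excess of its backbone.

**(b)** The planes of team $+$, together with all queue planes of negative excess, have positive total excess. The planes of team $-$, together with all queue planes of positive excess, have negative total excess.

**(c)** A sum of pieces has nonzero excess whenever, for some $j$, it contains some but not all of the basis vectors of $Y_j$.

Property (a) holds because $p_\pm/3>\delta$. The two totals in (b) are, respectively, at least
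$$-\delta-\delta/3+p_+/3>0$$
and at most
$$\delta+\delta/3-p_-/3<0.$$

For (c), we first show that the compression of $M$ to $Y_j$ is not a scalar $a$. If it were, then $|Av|^2=a\langle Av,v\rangle$ for all $v$ supported in $B_j$, so $A^2-aA$ would vanish on $B_j\times B_j$. Its column indexed by $c_j$ is supported within distance 2 of $c_j$, and would therefore be zero. Since $A$ is invertible, this gives $Ae_{c_j}=ae_{c_j}$, contrary to the assumption on the rows.

Now rotate the basis of each $Y_j$ by an element of $SO(Y_j)$, and redefine the pieces accordingly. Each excess in (c) is a nonconstant analytic function of these rotations. Arbitrarily small rotations make all these excesses nonzero. They preserve the strict inequalities (a) and (b), as well as all the inclusions in the spaces $V_j$.

### 3.3 Merging the pieces

**Proposition 1** *Under (a)–(c), there are mutually orthogonal planes $Z_1,\dots,Z_m$ of zero excess and indices $j(k)$ such that, with $E_k=Z_1\oplus\dots\oplus Z_k$,*
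$$Z_k\subset\big(E_{k-1}+V_{j(k)}\big)\ominus E_{k-1}. \tag{8}$$
*For $k<n/2$, there is a continuous curve of planes $Z_k(s)$ satisfying (8), with $Z_k(0)=Z_k$, whose excess has the sign of $s$ for small $s$.*

*Proof* We maintain an orthogonal decomposition of $\mathbb R^n$ into *active* pieces and the sum $E$ of the planes already produced. Initially all pieces are active. The sign of a piece means the sign of its excess.

To *merge* active pieces $P$ and $P'$, apply Lemma 5, add $Z$ to $E$, and replace the two pieces by $P''=(P\oplus P')\ominus Z$. Then
$$e(P'')=e(P)+e(P'),\qquad P+E=P'+E=P''+E.$$
Thus the excess of an active piece is the total excess of the original pieces from which it descends. Moreover,
$$\text{an active piece is congruent modulo }E\text{ to each of its ancestors.} \tag{9}$$
A merge satisfies (8), along its whole curve, provided that both pieces lie in $E+V_j$ for a common $j$ beforehand.

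Call an active piece a *carrier* if it is, or descends from, a backbone plane. The teams remain separate in the first two stages, so by (c) their carriers and reserve planes have nonzero excess.

*Stage 1: connect each backbone.* Within one team, call two carriers adjacent if they have backbone ancestors at neighboring centers. By (9), adjacent carriers of opposite signs may be merged. A reserve plane in $Y_j$ may likewise be merged with the carrier descending from the team's backbone plane at $j$, if their signs are opposite.

Merge adjacent carriers of opposite signs for as long as possible. Since the centers form a connected graph, the remaining carriers all have one sign. Suppose it is positive, the other case being symmetric.

While more than one carrier remains, merge a negative reserve plane of the team with the carrier of its block. If the result is negative, merge it with adjacent carriers until it is positive or is the only carrier. A negative reserve plane is available at the start of each such round. Otherwise, by (a), the carriers would have negative total excess, although they are all positive.

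At the end, each team has one carrier. By (9), that carrier lies in $E+V_j$ for *every* $j$. It can now be merged with a reserve plane of opposite sign in any block.

*Stage 2: absorb the queue.* Treat $Q_1,Q_2,\dots$ in order. Negative queue planes will go to team $+$, and positive ones to team $-$. By (b), the carrier and unused reserve of team $+$ always have positive total excess. If its carrier is negative, we can therefore merge it with positive reserve planes until it becomes positive. Similarly, we can make the carrier of team $-$ negative. Do both before treating each $Q_i$.

Let the pair defining $Q_i$ lie in $V_j$. By Gram–Schmidt,
$$Q_i\subset V_j+Q_1+\dots+Q_{i-1}.$$
Each earlier queue plane either lies in $E$ or is congruent to a carrier, so it lies in $E+V_j$. Hence $Q_i$ and both carriers lie in $E+V_j$.

If $e(Q_i)\ne0$, merge $Q_i$ with the carrier of opposite sign. If $e(Q_i)=0$, add $Q_i$ itself to $E$. To obtain its curve, take an orthonormal basis $q_1,q_2$ of $Q_i$ and use the span of
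$$\cos s\;q_a+\sin|s|\;p_a,\qquad a=1,2.$$
Here $p_1,p_2$ is an orthonormal basis of the positive carrier when $s>0$, and of the negative carrier when $s<0$. If $P$ denotes that carrier, the excess is
$$e(P)\sin^2s+\sin(2|s|)\sum_a\langle Mq_a,p_a\rangle.$$
After replacing both $p_a$ by $-p_a$ if necessary, this has the sign of $s$.

*Stage 3: finish.* The active pieces are now the carriers, the unused reserve planes and possibly the spare line. Their total excess is zero. By (c), each has nonzero excess as long as at least two remain.

While the active planes have both signs, merge a carrier with a plane of opposite sign. These merges are local by (9).

If $n$ is even, the process stops at a single plane of zero excess. Take it as $Z_m$. It satisfies (8) by (9).

If $n$ is odd, the process stops with planes of one sign, whose total excess is cancelled by that of the spare line. Merge the line with a carrier. Then merge the resulting line with the other planes, one at a time. The size condition of Lemma 5 holds at each step, and (9) gives locality. A line of zero excess remains. $\square$

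### 3.4 Proof of Theorem 2

*Exact attainment.* Keep the assumptions of Section 3.3. By (8), a continuous basis of $Z_k(s)$ can be lifted, modulo $E_{k-1}$, to continuous vectors
$$z_{2k-1}(s),\ z_{2k}(s)\in V_{j(k)}.$$
Give each $k<n/2$ its own parameter $s_k$. For even $n$, use a fixed lift of $Z_m$. For small parameters the vectors are independent, and the matrix $K_\tau(s)$ of Lemma 4 corresponds to an $S$ of range $R$.

Let $E_k(s)$ be the span of the first $2k$ vectors, and put $f_k(s)=e(E_k(s)\ominus E_{k-1}(s))$. This continuous function depends only on $s_1,\dots,s_k$, and
$$f_k(0,\dots,0,s_k)=e(Z_k(s_k)).$$
Choosing small half-widths $a_k>0$ in decreasing order of $k$, we obtain a box $\prod_k[-a_k,a_k]$ on which
$$\pm f_k>0\quad\text{whenever }s_k=\pm a_k.$$

By Lemma 4, $\Re\lambda_k-\mu$ converges to $f_k/2$ uniformly on this box. For a sufficiently large finite $\tau$, it has the same signs on the faces. The Poincaré–Miranda theorem [19] says that continuous functions with these boundary signs have a common zero. At that zero, $\Re\lambda_k=\mu$ for all $k<n/2$. The trace forces the remaining conjugate pair, or the remaining real eigenvalue, to have real part $\mu$ as well.

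*The supremum when $\sigma\ge200\varepsilon$.* The assumption on the rows was used only to make the compressions to the $Y_j$ nonscalar. Without it, choose the pieces and teams as before. Then perturb $M$ to a symmetric $M'$ of the same trace, with nonscalar compressions and $\|M'-M\|\le\eta$. For small $\eta$, properties (a) and (b) persist, and (c) can be arranged. Apply Proposition 1 to $M'$, and Lemma 4 to $M$ with the resulting vectors. This gives $\rho_R\ge\mu-\eta$, and hence $\rho_R=\mu$. The first assertion is proved, and so is the second in this case.

*The case $\sigma<200\varepsilon$.* Use the unrotated pieces of Lemma 7. For $\eta>0$ and $c\le\mu$, define
$$M'=M-\sum_{v\text{ special}}\big(\langle Mv,v\rangle-c+\eta\big)_+vv^\top\preceq M.$$
The quantity $\operatorname{tr}M'-nc$ is continuous in $c$ and nonpositive at $c=\mu$. By Lemma 7, it is at least
$$n(\mu-c)-12\varepsilon N-12\varepsilon n(\mu-c+\eta).$$
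Since $12\varepsilon\le1/2$, it vanishes at some $c$ with
$$\mu-c\le24\varepsilon N/n+\eta=12\varepsilon\sigma\mu+\eta.$$

Measure excess using $M'$ and $c$. The total excess is zero, and every special vector is negative. Perturb $M'$ by a traceless matrix of norm less than $\eta$, diagonal in our basis, so that no nonempty proper subset of the basis has zero excess. The special vectors remain negative.

Run the three stages with a single team. Its backbone consists of the $\Pi_j^+$, and its reserve consists of all reserve planes together with the $\Pi_j^-$. Its initial carriers, all queue planes and the spare line are negative. Stages 1 and 2 therefore need only positive reserve planes, and need them only when all carriers are negative. One is then available, because the active pieces have total excess zero. No queue plane has zero excess, so a second carrier is not needed. Stage 3 is unchanged.

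We obtain planes satisfying (8). The mean of $M$ on each of them, and on the final line if there is one, is at least $c-\eta$. Lemma 4 gives $\rho_R\ge c-\eta$. Letting $\eta\to0$,
$$\rho_R\ge(1-12\varepsilon\sigma)\mu\ge(1-2400\varepsilon^2)\mu.$$
Since $\varepsilon\le72\beta/R$, the second assertion follows. $\square$

**Example 2.** Let $\mathcal L$ be the nearest-neighbor Laplacian of a square in $\mathbb Z^2$ of side at least 2. Take $A=\mathcal L^2+\operatorname{diag}(m_i)$, with arbitrary $0<m_i\le1$. This is the posterior precision for a thin-plate image prior with site-dependent noise. Its condition number is unbounded as the $m_i$ tend to zero, whereas (3) bounds $\sigma$ below by an absolute constant. A single range therefore suffices to attain the optimum for all image sizes and all such $m_i$.

### 3.5 Sharpness

**Theorem 3** *Let $R\ge1$ be an integer, let $L=2R+2$, and let $n$ be any positive multiple of $L$. On the path with $n$ vertices there is a positive-definite tridiagonal $A$, with a nonzero off-diagonal entry in every row, such that*
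$$\sigma\ge\frac1L,\qquad\rho_R\le\Big(1-\frac1{Ln}\Big)\mu.$$

Thus a range of order $1/\sigma$ can be necessary in arbitrarily large volumes. Taking $n=L$ shows that the order $R^{-2}$ cannot be improved uniformly in $n$.

*Proof* Choose an irreducible symmetric tridiagonal matrix of size $L$ with eigenvalues
$$0<1=a_2<\dots<a_L\le1+\frac1{2L}.$$
It can be obtained by applying the Lanczos process to the diagonal matrix of these numbers, starting from the all-ones vector. After changes of sign, its off-diagonal entries are negative. By the Perron–Frobenius theorem, its null vector $\varphi$ has no zero entry.

Let $A_0$ be the direct sum of $n/L$ consecutive copies, and let $P$ be the orthogonal projection onto its image. The mean eigenvalue of $A_0$ is $\mu_0\le1-1/(2L)$. Take $A=A_0+tI$ with $0<t<1$. As $t\to0$, we have $\mu\to\mu_0$ and $\sigma\to2/L$.

We claim that a skew-symmetric $S$ of range $R$ with $PSP=0$ is zero. On each $L\times L$ block, the condition says that $S_{ij}/(\varphi_i\varphi_j)$ is a function of $i$ plus a function of $j$. An off-diagonal block has a zero row and a zero column, so it vanishes. On a diagonal block, skew-symmetry gives $S_{ij}=\varphi_i\varphi_j(g_i-g_j)$. The pairs with $|i-j|>R$ form a connected graph on $\{1,\dots,L\}$, so $g$ is constant. This proves the claim. By compactness, there is $\gamma>0$, independent of $t$, such that $\|PSP\|\ge\gamma\|S\|$ for all skew-symmetric $S$ of range $R$.

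Consider any sequence $t\to0$ with corresponding matrices $S$ of range $R$, and put $K=A^{1/2}SA^{1/2}$. Then
$$\|K\|\ge\gamma\|S\|,\qquad\|(I-P)K\|\le2\sqrt t\,\|S\|.$$
Along a subsequence on which $S$ is bounded, every limit of $A+K$ is singular. Hence $\rho(S)\to0$.

Along a subsequence on which $\|S\|\to\infty$, every limit of $(A+K)/\|K\|$ is skew-symmetric of norm one. So $A+K$ has an eigenvalue $\lambda$ with $\Im\lambda\sim\|K\|$. Its unit eigenvector $z$ satisfies
$$(\lambda-t)(I-P)z=(I-P)Kz,$$
and therefore $(I-P)z\to0$. It follows that $\Re\lambda=\langle Az,z\rangle\ge1-o(1)$. The same holds for $\bar\lambda$. Averaging the other $n-2$ real parts gives
$$\limsup\rho(S)\le\frac{n\mu_0-2}{n-2}\le\mu_0-\frac1{L(n-2)}.$$

In both cases the limit superior is strictly less than $(1-1/(Ln))\mu_0$. Since the sequence was arbitrary, every sufficiently small $t$ has the required properties. $\square$

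### 3.6 A comparison

The constructions in [14,16,22] choose an orthogonal decomposition and then multiply by $A^{-1/2}$ on both sides. In general this produces order $n^2$ nonzero entries. For bounded degree, bounded $\beta$ and $\sigma$ bounded below, Theorem 2 gives a drift matrix with $O(n)$ nonzero entries. An optimal drift can then be evaluated at a constant multiple of the cost of the reversible drift.

The splitting into blocks and a separator is classical in sparse linear algebra [11], and merging by rotations is a standard device in inverse eigenvalue problems [7]. The additional ingredient is the combination of (9) with Lemma 4. It allows one carrier to be represented locally in every block, and it removes the long tails created by Gram–Schmidt.

The price is a hierarchy of $\lfloor n/2\rfloor$ scales in $K_\tau$, which makes Theorem 2 an existence result. Theorem 1 avoids this hierarchy and has a norm bound independent of the volume, at the cost of a logarithmic range and an arbitrarily small loss of rate. Both theorems concern continuous time. A large perturbation can force a small time step, and we make no claim about the total cost of a discretized sampler.

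## 4 Conclusion

For Gaussian Markov random fields on lattice boxes, planar graphs and other fragile graphs, the optimal acceleration is compatible with local dynamics. When no coordinate is isolated, the optimum is attained with range $O(\beta/\sigma)$, regardless of the volume and the condition number. For every such field, isolated coordinates included, the relative loss at range $R$ is $O(\beta^2/R^2)$. Paths show that the dependence on $\sigma$ and on $R$ is sharp among bounds uniform in the volume.

Two questions remain open. The first is whether exact attainment with bounded range is possible with a norm polynomial in $\kappa$. The second is whether any comparable result holds on expander graphs, which have no small separators.
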